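# How Much Does a Gradient Filter Learn from Unlabeled Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAL framework of Du et al. (2024) finds outliers in unlabeled wild data by subtracting a reference gradient from each loss gradient and projecting onto the top singular vector of the results. Its guarantees are strongest when the in-distribution (ID) risk $R$ is small. We ask how much the filter depends on the wild data in that regime, and find that the dependence vanishes. For class-conditional last-layer gradients with positively correlated features, the singular vector is a Perron vector. If normalized margins have bounded density, the filter's ROC curve is then within $O(1/\log(1/R))$ of that of an explicit rule that uses no wild data, and this rate is sharp. The rule reverses the usual confidence ranking: it spends its false alarms on the *most* confident inputs. For pooled full gradients of homogeneous networks, we determine the limiting ranking and show that it depends on at most one wild example. Finally, we show that the singular vector can locate the outliers even when the score cannot. A ratio of two projections has vanishing error on a family where SAL and every ID-only detector tend to chance.

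## 1 Introduction

A deployed classifier receives a mixture of familiar inputs and out-of-distribution (OOD) inputs. Katz-Samuels et al. (2022) proposed to train OOD detectors on this unlabeled mixture. Du et al. (2024) introduced SAL, which first separates candidate outliers by a singular value decomposition of loss gradients and then trains a binary classifier on them.

Their analysis shows that inliers have a small mean score because the ID risk is small, and that outliers have a larger one. The same argument applies to the norm of the centered gradient, which needs no wild data. It therefore does not say what the singular vector contributes. This leaves the following question:

> *As the ID risk tends to zero, what does the gradient filter converge to, and how much does it still depend on the wild data?*

**Algorithmic contribution.** A cross-entropy gradient is the product of an uncertainty and a direction. We show that the wild data can change the uncertainty in SAL's score only by a bounded positive factor, while the uncertainty itself ranges over many orders of magnitude. This suggests a repair. We keep the singular vector and divide by a reference projection, so that the uncertainty cancels.

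**Theoretical significance.** Earlier results on these filters are upper bounds on error. We describe the flagged set itself.

- Theorems 1 and 2 identify a rule, computed from ID data alone, that agrees with the class-conditional filter up to probability $O(\log(BK)/\log(1/R))$. Here $K$ is the number of classes and $B$ bounds the ratio of feature inner products. The bound is non-asymptotic and has no explicit dependence on dimension.
- Theorem 3 gives the limiting ranking for pooled full gradients. Among confident inputs, those that resemble the least confident wild example receive the *lowest* scores.
- Theorem 4 proves an error bound for the repaired score. Its wild sample size is linear in the inverse outlier fraction.

**Validation and scope.** Theorem 5 solves an example that attains the rate of Theorem 2 and separates the two scores. Our conclusions conflict with the outlier-error bound stated by Du et al., and Appendix C gives a counterexample to that bound. We run no experiments. Their networks are trained with weight decay and need not be in the small-risk regime, so we do not dispute their empirical results.

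## 2 Problem Setup

**Models and losses.** A trained classifier has features $\phi(x)\in\mathbb R^d$, logits $z(x)=\mathbf w\phi(x)\in\mathbb R^K$ and softmax output $p(x)$. We condition on this classifier and its training data. Except in Theorem 3 and Appendix C, we study the class-conditional filter (Du et al., Remark 2), with cross-entropy gradients taken in $\mathbf w$. Fix a class $k$, and define the *uncertainty* and the *margin* by
$$u(x)=1-p_k(x),\qquad \Gamma(x)=\max\{0,\ z_k(x)-\max_{l\ne k}z_l(x)\}.$$
The softmax formula gives
$$\tfrac12e^{-\Gamma(x)}\le u(x)\le (K-1)e^{-\Gamma(x)}.\tag{1}$$

**Labeled ID data.** Let $x_1,\dots,x_n$ be the training inputs with label $k$. Their mean uncertainty is $\bar u$ and their mean cross-entropy is $R$, so $\bar u\le R$.

**Unlabeled wild data.** Let $\mathcal X_k$ be the set of inputs predicted as $k$. Let $P$ and $Q$ be the ID and OOD laws conditioned on $\mathcal X_k$. The wild inputs in $\mathcal X_k$ are $\tilde x_1,\dots,\tilde x_m$, drawn independently from $W=(1-\pi)P+\pi Q$. We write $\widehat{\mathbb E}$ for their average.

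**Assumptions.** Below, $x$ and $x'$ range over $\mathcal X_k\cup\{x_1,\dots,x_n\}$.

*Assumption 1.* $1\le\langle\phi(x),\phi(x')\rangle\le B$.

This holds for bounded ReLU features with a bias coordinate, at any depth and width.

*Assumption 2.* Let $r=\sup_x(\max_lz_l(x)-\min_lz_l(x))$. Under both $P$ and $Q$, the normalized margin $\Gamma/r$ has density at most $\Lambda$.

Scaling the logits does not change $\Lambda$. By (1), $R\ge e^{-r}/2$. Hence, for $R<1/2$,
$$\delta:=\frac{4\Lambda\log(4BK)}{r}\le\frac{4\Lambda\log(4BK)}{\log(1/(2R))}.\tag{2}$$

**Learning goal.** A rule that flags $A\subset\mathcal X_k$ as OOD has errors $\mathrm{ERR}_{\rm in}=P(A)$ and $\mathrm{ERR}_{\rm out}=1-Q(A)$. Its *advantage* is $\mathrm{Adv}(A)=Q(A)-P(A)$, which is $0$ for guessing and $1$ for perfect detection.

## 3 Proposed Methodology

### 3.1 Separating by subtraction

The gradient at label $k$ and the reference gradient are
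$$g(x)=(p(x)-e_k)\phi(x)^\top,\qquad \bar\nabla=\frac1n\sum_{i=1}^n g(x_i).$$
We treat these matrices as vectors. Let $\mathbf G$ have columns $g(\tilde x_j)-\bar\nabla$, and let $v$ be its top left singular vector. SAL uses the score and flagged set
$$\tau(x)=\langle g(x)-\bar\nabla,v\rangle^2,\qquad A_T=\{x\in\mathcal X_k:\tau(x)>T\}.$$

We compare it with the *folded margin score*
$$\tau^0(x)=\big(e^{\Gamma_*-\Gamma(x)}-1\big)^2,\qquad \Gamma_*=\log(1/\bar u),$$
which uses neither wild data nor gradients. For $t\ge0$, its flagged set is
$$F_t=\{\tau^0>t^2\}=\{\Gamma<\Gamma_*-\log(1+t)\}\ \cup\ \{\Gamma>\Gamma_*-\log(1-t)\}.\tag{3}$$
The second piece is empty when $t\ge1$. Above the fold $\Gamma_*$, a more confident input gets a higher outlier score.

### 3.2 Separating by division

Sign $v$ so that $\langle\bar\nabla,v\rangle>0$, and let $\nu\in\mathbb R^d$ be the unit vector along the negative of its $k$-th row. Let $\nu_0$ be the unit vector along the mean feature of $N$ held-out draws from $P$. We define the *ratio score*
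$$\tau^{\div}(x)=\frac{\langle\phi(x),\nu\rangle}{\langle\phi(x),\nu_0\rangle},$$
and flag $x$ if $\tau^\div(x)>1$. The $k$-th row of $g(x)$ is $-u(x)\phi(x)^\top$, so $\tau^\div$ is the ratio of two projections of that row. The idea of canceling an unknown positive factor by such a ratio is borrowed from SCORE (Jin, 2015).

## 4 Theoretical Analysis

Section 4.1 describes what SAL separates, and Section 4.2 studies what can be learned afterwards. Proofs are in Appendices A and B.

### 4.1 Analysis on Separability

The only property of the wild sample that we need is
$$\widehat{\mathbb E}u^2+\bar u^2>32B^2\,\bar u\,\widehat{\mathbb E}u.\tag{C}$$

> **Theorem 1.** Under Assumption 1 and (C), the top singular value of $\mathbf G$ is simple. There are a number $c>0$ and a function $\theta$ such that, for every $x\in\mathcal X_k$,
> $$\tau(x)=c^2\Big(\theta(x)\frac{u(x)}{\bar u}-1\Big)^2,\qquad \frac1{4B}\le\theta(x)\le4B.$$
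> Under Assumption 1, condition (C) can be verified in either of two ways:
>
> 1. It holds whenever $\|\widehat{\mathbb E}g-\bar\nabla\|>47B^{5/2}R$.
> 2. Under Assumption 2, it fails with probability at most $\min\{\delta/\omega,\ (e\delta/\omega)^{\omega m}\}$, where $\omega=1/(512B^4)$.

**Practical implications of Theorem 1.** The discrepancy hypothesis of Du et al. asks for a gap of order $\sqrt R$ between mean gradients. Within a class, a gap of order $R$ already gives the representation above. By part 2, no gap is needed at all: for fixed $B,K,\Lambda$, condition (C) holds with probability tending to one as $R\to0$, uniformly in $n$, $m$ and $\pi$.

> **Theorem 2.** Suppose Assumption 1 and (C) hold. For $T\ge0$, put $t=\sqrt T/c$.
>
> 1. The sets $A_T$ and $F_t$ agree on every input whose margin is farther than $\log(4BK)$ from the cut points in (3).
> 2. Under Assumption 2,
> $$P(A_T\triangle F_t)\le\delta,\qquad Q(A_T\triangle F_t)\le\delta,\qquad|\mathrm{AUROC}(\tau)-\mathrm{AUROC}(\tau^0)|\le2\delta.$$
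> 3. Suppose also that $r\ge1$. Let $D_n$ be the Kolmogorov distance between the law of $\Gamma$ under $P$ and its empirical law on $x_1,\dots,x_n$. Put $\beta=D_n+(2+\Lambda\log r)/r$. If $P(A_T)=\alpha>\beta+\delta$, then $t<1$, and the high-margin piece of $F_t$ has $P$-mass at least $\alpha-\beta-\delta$.

**Practical implications of Theorem 2.** Replace the wild sample by any other sample satisfying (C), even one with no outliers. The ROC curve for $P$ against $Q$ moves by at most $2\delta$ in each coordinate. More wild data does not weaken this conclusion. When $\beta$ and $\delta$ are small, the usual 95% threshold rejects essentially the most confident 5% of inliers.

If one threshold is shared by all classes, the wild data also affects the $K$ numbers $c$. These only select an operating point on each class's curve. Since part 1 is pointwise, it also covers errors measured on the wild sample itself.

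We next consider Algorithm 1 of Du et al., which pools all classes and differentiates in all parameters. Assumptions 1 and 2 are not needed here.

Let the logits $h_w(x)$ be continuously differentiable in $w\ne0$, with $h_{sw}=s^Lh_w$ for all $s>0$ and some $L>0$. Linear models and bias-free squared-ReLU networks are examples. Fix a wild sample, and a training set that some $w$ classifies correctly with positive margin. Let $w_j$ minimize the training cross-entropy over $\|w\|\le b_j$, where $b_j\to\infty$. Pass to a subsequence with $w_j/b_j\to\bar w$.

Let $\gamma(x)$ be the gap between the two largest coordinates of $h_{\bar w}(x)$, and let $\gamma_0$ be its minimum on the training set. Call $x$ *regular* if the largest and second largest coordinates are each attained once. For regular $x$, let $D(x)$ be the gradient of the gap in $w$ at $\bar w$.

> **Theorem 3.** Suppose that exactly one wild example $x^\star$ minimizes $\gamma$, that it is regular, and that $\gamma(x^\star)<\gamma_0$. Then the top singular vector converges, up to sign, to $D(x^\star)/\|D(x^\star)\|$.
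>
> Take finitely many regular inputs whose gaps differ from each other and from $\gamma_0$, and for which $J(x)=\langle D(x),D(x^\star)\rangle\ne0$. For all large $j$, their order from highest to lowest score is:
>
> 1. inputs with $\gamma<\gamma_0$, by increasing $\gamma$;
> 2. inputs with $\gamma>\gamma_0$ and $J<0$, by increasing $\gamma$;
> 3. inputs with $\gamma>\gamma_0$ and $J>0$, by decreasing $\gamma$.
>
> If instead every wild example has $\gamma>\gamma_0$, the same conclusions hold with $\bar w$ in place of $D(x^\star)$, and the second group is empty.

**Practical implications of Theorem 3.** In the limit, the decomposition of $m$ gradients uses at most one of them. Suppose that $x^\star$ is a true outlier. Confident outliers whose gradients correlate positively with its gradient then fall in the last group. They are ranked as less anomalous than every inlier that correlates negatively.

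### 4.2 Analysis on Learnability

SAL's second stage trains a classifier on ID data against the flagged wild data. If the filter flags $A$ and the classifier flags $E$, the population $0/1$ objective is
$$\mathcal R(E)=P(E)+W(A\setminus E)/W(A).$$

> **Proposition 1.** If $0<W(A)<1-\pi$, then $A$ minimizes $\mathcal R$ over all measurable sets. Every minimizer $E$ satisfies $P(E\setminus A)=0$ and $W(A\setminus E)=0$.

An unrestricted classifier with unlimited data thus copies the filter, except on a $P$-null set where the objective is indifferent. Any improvement has to come from inductive bias.

The singular vector can nevertheless be informative. Let $\mu_P,\mu_Q$ be the feature means, and let $\mu_P^\circ,\mu_Q^\circ$ be their unit directions. Put
$$\Delta=\|\mu_P^\circ-\mu_Q^\circ\|,\qquad \rho=\mathbb E_Qu^2,\qquad \bar R=\max\{\bar u,\mathbb E_Pu\}.$$
Let $\sigma^2$ bound the operator norms of $\mathrm{Cov}_P\phi$, $\mathrm{Cov}_Q\phi$ and $\rho^{-1}\mathbb E_Q[u^2(\phi-\mu_Q)(\phi-\mu_Q)^\top]$. The last bound says that uncertain outliers resemble the other outliers. Define
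$$\mathcal E=1000\left(\frac{B^2\bar R}{\pi\rho}+\sqrt B\,\sigma+B\sqrt{\frac{\log(2d)}{m\pi\rho}}\right).\tag{4}$$

> **Theorem 4.** Suppose Assumption 1 holds, $\mathcal E\le\Delta/8$ and $N\ge6400B/\Delta^2$. With probability at least $0.96$, the ratio score satisfies
> $$\max\{\mathrm{ERR}_{\rm in},\mathrm{ERR}_{\rm out}\}\le36\sigma^2/\Delta^2.$$

**Insights.** Small ID risk now helps. It removes the inliers from $\mathbf G$, so the uncertain outliers determine $v$, and the ratio carries this information over to the confident outliers. The wild sample size needed is $O(B^2\log(2d)/(\pi\rho\Delta^2))$. Under different hypotheses, Theorem 3 of Du et al. asks for a size linear in the parameter dimension and at least of order $\pi^{-4}$.

## 5 A Solvable Example

**Setup.** Fix $B\ge25$ and $\pi\in(0,1)$, and let $r$ be a large integer. An input is a triple $(k,\gamma,\xi)$ with class $k\in\{1,2\}$, normalized margin $\gamma\in(0,1]$ and type $\xi\in\{1,\dots,r^2\}$. Let
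$$\phi(x)=\big(1,\ \gamma e_k/r,\ \sqrt{B-2}\,e_\xi\big),\qquad z(x)=r\gamma e_k.$$

Within each class, an inlier has a uniform type and an independent margin $\gamma$ uniform on $[1/2,1]$. All outliers share one unknown type $\xi^\star$. Their margin is uniform on $(0,1/2)$ with probability $r^{-2}$, and uniform on $[1/2,1]$ otherwise. The classifier is fixed, and $x_1,\dots,x_n$ are drawn independently from $P$.

Assumptions 1 and 2 hold with $\Lambda=2$. Also $e^{-r}/2\le R\le e^{-r/2}$, so $r\asymp\log(1/R)$.

> **Theorem 5.** Every rule built from ID data alone has expected advantage at most $r^{-2}$, on average over $\xi^\star$.
>
> Let $r$ be sufficiently large in terms of $B$ and $\pi$, and let $n\ge1$, $m\ge r^4$ and $N\ge25600B$. For each $\xi^\star$, the following hold with probability at least $0.95$.
>
> 1. The SAL filter satisfies
> $$\frac{\log B}{2r}\le\sup_T\mathrm{Adv}(A_T)\le\frac{27\log B}{r}.$$
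> 2. Whenever $0<W(A_T)<1-\pi$, every minimizer of $\mathcal R$ has advantage at most $\mathrm{Adv}(A_T)+r^{-2}$.
> 3. The ratio score has advantage at least $1-288B/r^2$.

**Consequences.** Part 1 shows that Theorem 2 is sharp, up to an absolute constant, in both $\log B$ and $\log(1/R)$. In this example wild data is necessary for detection, and SAL's own singular vector contains enough information for nearly perfect detection. SAL still tends to chance.

## 6 Related Work

**OOD detection with wild data.** Du et al. (2024) is the closest work, and our question concerns their filter. Its score is related to that of Sever (Diakonikolas et al., 2019), which centers at the contaminated sample's own mean and iterates. Medix (Abbas et al., 2026) replaces the singular vector with coordinate-wise medians. Under sub-Gaussian assumptions, it has error bounds with non-vanishing terms $\pi/(1-\pi)$ and $(1-\pi)/(2\pi)$. We know of no earlier bound on how much the wild data can influence SAL's filter, and no earlier description of its small-risk limit.

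**Gradient scores.** Huang et al. (2021) factored a last-layer gradient norm into an output term and a feature term. Igoe et al. (2022) used such factorizations, with experiments, to argue that these terms explain the performance of gradient norms. We start from the same factorization. Those norms have no direction fitted to wild data and no subtracted reference, which are the subjects of Theorems 1–3. Comparing an input with ID and OOD prototypes, as the ratio score does, also appears in GROOD (ElAraby et al., 2024).

**Small-risk limits and positivity.** Importance weights lose their effect when exponentially tailed losses are driven to zero (Byrd and Lipton, 2019; Wang et al., 2022). Theorem 2 is a similar phenomenon for wild data. Alignment of the mean gradient with the weights, used in Theorem 3, is familiar for homogeneous networks (Ji and Telgarsky, 2020). Lemma 1 adapts the classical invariant-cone form of Perron–Frobenius theory (Birkhoff, 1967) to a second moment taken about an external reference point.

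## 7 Conclusion

At small ID risk and under our assumptions, SAL's class-conditional filter is a folded margin test. The wild data changes its ROC curve by at most order $\log(BK)/\log(1/R)$, and this order is attained for two classes. For pooled gradients of homogeneous networks, the limiting ranking depends on at most one wild example. When the outliers form a cluster, the singular vector does locate them, and a ratio of projections turns it into an accurate detector.

## Appendix A: Proofs of Main Theorems

### A.1 Proof of Theorem 1

**Step 1: the gradients are positively correlated.** Let $q(x)$ be $p(x)$ conditioned on the labels other than $k$. Then $g=u\psi$ with $\psi=(q-e_k)\phi^\top$, and
$$\langle\psi(x),\psi(x')\rangle=\big(1+\langle q(x),q(x')\rangle\big)\langle\phi(x),\phi(x')\rangle\in[1,2B].$$
These bounds extend to the convex hull $\mathcal C$ of the vectors $\psi(x)$. We have $\bar\nabla=\bar u\chi_0$ and $\widehat{\mathbb E}g=(\widehat{\mathbb E}u)\chi_1$ for some $\chi_0,\chi_1\in\mathcal C$.

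**Step 2: centering preserves the positivity of $v$.** Expanding gives
$$\tfrac1m\mathbf G\mathbf G^\top=\widehat{\mathbb E}[u^2\psi\psi^\top]+\bar u^2\chi_0\chi_0^\top-\bar u(\widehat{\mathbb E}u)(\chi_0\chi_1^\top+\chi_1\chi_0^\top).$$
After division by $\widehat{\mathbb E}u^2+\bar u^2$, this matrix has the form in Lemma 1, with $\kappa=2B$ and
$$\varepsilon=\frac{2\bar u\,\widehat{\mathbb E}u}{\widehat{\mathbb E}u^2+\bar u^2}.$$
Condition (C) says exactly that $\varepsilon<1/(4\kappa^2)$. So the top singular value is simple, and $v$ can be signed so that the values of $\langle\cdot,v\rangle$ on $\mathcal C$ are positive and within a factor $4B$ of each other. Take $c=\bar u\langle\chi_0,v\rangle$ and $\theta(x)=\langle\psi(x),v\rangle/\langle\chi_0,v\rangle$.

**Step 3: part 1.** We have $\|\widehat{\mathbb E}g-\bar\nabla\|\le\sqrt{2B}(\widehat{\mathbb E}u+\bar u)$ and $R\ge\bar u$. Since $47/\sqrt2>33$, the hypothesis gives $\widehat{\mathbb E}u>32B^2\bar u$. Then (C) follows from $\widehat{\mathbb E}u^2\ge(\widehat{\mathbb E}u)^2$.

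**Step 4: part 2.** Put $s=u/\bar u$ and $a=32B^2$. Condition (C) reads $\widehat{\mathbb E}[s^2+1-as]>0$. The integrand is always at least $1-a^2/4$, and it is at least $1/2$ outside the window $1/(2a)<s<a$. Hence (C) holds if the fraction of wild points in the window is at most $2/a^2=\omega$.

By (1), the window confines $\Gamma$ to an interval of length
$$\log(4a^2(K-1))\le4\log(4BK).$$
This interval does not depend on the wild sample, and its $W$-mass is at most $\delta$. Markov's inequality and the binomial Chernoff bound give the two estimates. ∎

### A.2 Proof of Theorem 2

**Step 1.** Put $s=\theta u/\bar u$ and $s^0=e^{\Gamma_*-\Gamma}$. By Theorem 1 and (1), both are positive and $|\log(s/s^0)|\le\log(4BK)$.

An input belongs to $A_T\triangle F_t$ when exactly one of $s,s^0$ lies in $[1-t,1+t]$. In that case a positive endpoint $1\pm t$ lies between them. Therefore
$$|\Gamma-\Gamma_*+\log(1\pm t)|\le\log(4BK),$$
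which proves part 1.

**Step 2.** These intervals have total length at most $4\log(4BK)$, so they have mass at most $\delta$ under $P$ and under $Q$. Under each law, the distribution functions of $\tau/c^2$ and $\tau^0$ are thus uniformly within $\delta$. Replacing one score law at a time changes the AUROC by at most $\delta$ each time. This proves part 2.

**Step 3.** A training point with $\Gamma\le\Gamma_*-\log r$ has $u\ge r\bar u/2$ by (1). At most a fraction $2/r$ of the training points can satisfy this. Hence
$$P(\Gamma<\Gamma_*)\le 2/r+D_n+\Lambda(\log r)/r=\beta.$$
The first piece of (3) therefore has mass at most $\beta$, while $P(F_t)\ge\alpha-\delta$. This proves part 3. ∎

### A.3 Proof of Theorem 3

Write $r_j=b_j^L$ and $\bar w_j=w_j/b_j$.

**Step 1: the direction of the reference gradient.** Some unit vector $w'$ classifies the training set with margin $\gamma'>0$. The training risk at $b_jw'$, and hence at $w_j$, is at most $Ke^{-r_j\gamma'}$. Each training loss is therefore $O(e^{-r_j\gamma'})$. It follows that $\bar w$ classifies the training set correctly and that $\gamma_0\ge\gamma'$.

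For large $j$, scaling $w_j$ upward strictly lowers the risk, so $\|w_j\|=b_j$. First-order optimality on the ball gives
$$\bar\nabla_j=-\|\bar\nabla_j\|\,\bar w_j.$$

**Step 2: the sizes of the gradients.** For an input with predicted class $k$, homogeneity gives
$$g_j(x)=b_j^{L-1}u_j(x)\psi_j(x),\qquad\psi_j(x)=\sum_{l\ne k}q_{j,l}(x)\,\nabla_w(h_{w,l}-h_{w,k})(x)\big|_{w=\bar w_j}.$$
For fixed $x$, the vectors $\psi_j(x)$ are bounded, and (1) gives $u_j(x)=e^{-r_j(\gamma(x)+o(1))}$.

If $x$ is regular, then $\psi_j(x)\to-D(x)$, and Euler's identity gives $\langle D(x),\bar w\rangle=L\gamma(x)>0$. For any training input, the same identity gives $\langle\psi_j(x),-\bar w_j\rangle\ge L\gamma_0-o(1)$. Consequently,
$$\|\bar\nabla_j\|=\langle\bar\nabla_j,-\bar w_j\rangle=b_j^{L-1}e^{-r_j(\gamma_0+o(1))}.$$

**Step 3: the singular vector.** Divide $\mathbf G_j$ by $b_j^{L-1}u_j(x^\star)$. The column of $x^\star$ tends to $-D(x^\star)\ne0$, and all other columns tend to zero. With a suitable sign, $v_j\to-D(x^\star)/\|D(x^\star)\|$. By Step 1,
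$$c_j:=\langle\bar\nabla_j,v_j\rangle=\|\bar\nabla_j\|\Big(\frac{L\gamma(x^\star)}{\|D(x^\star)\|}+o(1)\Big)>0.$$

**Step 4: the ranking.** For regular $x$ with $J(x)\ne0$, Steps 2 and 3 give
$$\frac{\sqrt{\tau_j(x)}}{c_j}=\Big|1-\operatorname{sign}(J(x))\,e^{r_j(\gamma_0-\gamma(x)+o(1))}\Big|.$$
This tends to infinity in the first group, to $1$ from above in the second, and to $1$ from below in the third. Comparing exponents gives the order within each group.

If all wild gaps exceed $\gamma_0$, divide $\mathbf G_j$ by $\|\bar\nabla_j\|$ instead. Every column tends to $\bar w$, so we may take $v_j\to-\bar w$. Then $c_j\sim\|\bar\nabla_j\|$, and Step 4 applies with $J(x)=L\gamma(x)>0$. ∎

### A.4 Proof of Proposition 1

Since $P\le W/(1-\pi)$,
$$\mathcal R(E)-\mathcal R(A)\ge P(E\setminus A)+W(A\setminus E)\Big(\frac1{W(A)}-\frac1{1-\pi}\Big).$$
The factor in parentheses is positive, which gives both claims. ∎

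### A.5 Proof of Theorem 4

**Step 1.** Assumption 1 gives $\|\mu_P\|,\|\mu_Q\|\ge1$. Perturbing such a vector by $\eta$ changes its unit direction by at most $2\|\eta\|$. By Lemma 2, $\|\nu-\mu_Q^\circ\|\le\Delta/4$ with probability at least $0.97$.

The held-out feature mean has mean squared error at most $B/N$. By Markov's inequality, $\|\nu_0-\mu_P^\circ\|\le\Delta/4$ with probability at least $0.99$.

**Step 2.** Work on both events and put $y=\nu-\nu_0$, so that $\|y\|\le3\Delta/2$. Since $\langle\phi(x),\nu_0\rangle>0$, an input is flagged exactly when $\langle\phi(x),y\rangle>0$. Moreover,
$$\langle\mu_Q^\circ,y\rangle=\tfrac12\big(\|\mu_Q^\circ-\nu_0\|^2-\|\mu_Q^\circ-\nu\|^2\big)\ge\Delta^2/4.$$
Thus $\langle\mu_Q,y\rangle\ge\Delta^2/4$, and symmetrically $\langle\mu_P,y\rangle\le-\Delta^2/4$. By Chebyshev's inequality, each error is at most
$$\frac{\sigma^2(3\Delta/2)^2}{(\Delta^2/4)^2}=\frac{36\sigma^2}{\Delta^2}.\qquad∎$$

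### A.6 Proof of Theorem 5

**Step 1: ID-only rules.** The average of $Q$ over $\xi^\star$ is within total variation distance $r^{-2}$ of $P$. A rule built from ID data does not depend on $\xi^\star$, so the first claim follows.

**Step 2: the ratio score.** Here $u=1/(1+e^{r\gamma})$, which exceeds $1/4$ when $\gamma\le1/r$. Direct calculation gives
$$\rho\ge1/(8r^3),\qquad\bar R\le e^{-r/2},\qquad d=r^2+3,$$
and we may take $\sigma^2=B/r^2$. Hence $\mathcal E\to0$ as $r\to\infty$, uniformly over $m\ge r^4$.

The $\xi^\star$ coordinate of $\mu_Q^\circ$ exceeds $0.9$, while that of $\mu_P^\circ$ is at most $\sqrt B/r^2$. So $\Delta\ge1/2$, and Theorem 4 gives part 3.

From now on, work on the events in the proof of Theorem 4. Also require that at most a fraction $100/r^2$ of the training points have type $\xi^\star$. By Markov's inequality, the total failure probability is at most $0.05$.

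**Step 3: the upper bound.** Condition (C) holds by Lemma 2. Each $F_t$ depends only on $\gamma$, so $\mathrm{Adv}(F_t)\le r^{-2}$. By Theorem 2,
$$\mathrm{Adv}(A_T)\le r^{-2}+\frac{16\log(8B)}{r}\le\frac{27\log B}{r}.$$
Every $P$-null set has $Q$-mass at most $r^{-2}$. Proposition 1 therefore gives part 2.

**Step 4: the lower bound.** With two classes, every gradient equals $u(e_{3-k}-e_k)\phi^\top$. By Lemma 2, $\tau$ is a positive multiple of $(u(x)a(x)-\bar c)^2$, where
$$a(x)=\langle\phi(x),\mu_Q+\eta\rangle,\qquad\|\eta\|\le\mathcal E,\qquad\bar c=\frac1n\sum_iu(x_i)a(x_i).$$
Uniformly in $x$, we have $a(x)=B-1+o(1)$ on type $\xi^\star$ and $a(x)=1+o(1)$ on the other types.

Put $u_*=1/(1+e^{r/2})$. Every inlier has $u\le u_*$, so $0<\bar c\le2u_*$ for large $r$. Choose the threshold that flags $|ua-\bar c|>2u_*$.

An inlier of type other than $\xi^\star$ has $ua\in[0,2u_*]$ and is not flagged. An outlier with $1/2\le\gamma\le1/2+(\log B)/(2r)$ has $u\ge u_*/\sqrt B$. For it, $ua\ge u_*(B-2)/\sqrt B>4u_*$, so it is flagged. The advantage is at least
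$$(1-r^{-2})\frac{\log B}r-r^{-2}\ge\frac{\log B}{2r}.\qquad∎$$

## Appendix B: Necessary Lemmas

**Lemma 1.** Let $\mathcal C$ be a subset of a Euclidean space with $1\le\langle\psi,\psi'\rangle\le\kappa$ for all $\psi,\psi'\in\mathcal C$. Let
$$M=\sum_j\alpha_j\psi_j\psi_j^\top-\frac\varepsilon2(\chi_0\chi_1^\top+\chi_1\chi_0^\top),$$
where $\psi_j,\chi_0,\chi_1\in\mathcal C$, the $\alpha_j$ are probability weights, and $0\le\varepsilon<1/(4\kappa^2)$. If $M$ is positive semidefinite, then its top eigenvalue is simple and has an eigenvector $v$ with
$$0<\sup_{\psi\in\mathcal C}\langle v,\psi\rangle\le2\kappa\inf_{\psi\in\mathcal C}\langle v,\psi\rangle.$$

*Proof.* Work in the span of $\mathcal C$, since $M$ vanishes on its orthogonal complement. Consider the closed cone
$$\mathcal K=\Big\{y:\ \sup_{\mathcal C}\langle y,\psi\rangle\le2\kappa\inf_{\mathcal C}\langle y,\psi\rangle\Big\}.$$
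For nonzero $y\in\mathcal K$, the infimum is positive. Hence $\mathcal K\cap(-\mathcal K)=\{0\}$.

Scale such a $y$ so that the infimum is $1$, and put $I=\sum_j\alpha_j\langle y,\psi_j\rangle\ge1$. For every $\psi\in\mathcal C$,
$$I/2<I-2\varepsilon\kappa^2\le\langle My,\psi\rangle\le\kappa I.$$
Thus $M$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$. Since $\mathcal C\subset\mathcal K$, this interior is nonempty and the top eigenvalue $\lambda$ is positive.

The projection onto the top eigenspace $V$ is $\lim_i(M/\lambda)^i$, so it preserves $\mathcal K$. It cannot vanish on a set with interior, so $V\cap\mathcal K\ne\{0\}$.

Every nonzero $y\in V\cap\mathcal K$ equals $My/\lambda$ and is therefore interior to $\mathcal K$. Hence $\mathcal K$ meets the unit sphere of $V$ in a nonempty proper subset that is both open and closed. That sphere is disconnected, so $\dim V=1$. ∎

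**Lemma 2.** Suppose Assumption 1 holds and $\mathcal E\le1$. With probability at least $0.97$, condition (C) holds and $\nu$ is a positive multiple of $\mu_Q+\eta$ for some $\eta$ with $\|\eta\|\le\mathcal E$.

*Proof.* **Step 1: three events.** Let $O$ index the wild points drawn from $Q$, and write $u_j=u(\tilde x_j)$ and $\phi_j=\phi(\tilde x_j)$. Put
$$S=\frac1m\sum_{j\in O}u_j^2,\qquad H=\frac1m\sum_{j\in O}u_j^2(\phi_j-\mu_Q)(\phi_j-\mu_Q)^\top.$$
Each of the following holds with probability at least $0.99$:
$$S\ge\frac{\pi\rho}2,\qquad\frac1m\sum_{j\notin O}u_j^2\le100\bar R,\qquad\|H\|\le200\Big(\pi\rho\sigma^2+\frac{B\log(2d)}m\Big).$$

The first follows from Chebyshev's inequality, because $\mathbb ES=\pi\rho$, $\operatorname{Var}S\le\pi\rho/m$, and $\mathcal E\le1$ forces $m\pi\rho\ge400$. The second follows from Markov's inequality.

For the third we use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It states that independent positive semidefinite $d\times d$ matrices $X_j$ with $\|X_j\|\le b$ satisfy
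$$\mathbb E\Big\|\sum_jX_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|+b\log d.$$
Here $b=2B/m$ and $\|\mathbb EH\|\le\pi\rho\sigma^2$, and Markov's inequality gives the claim.

On these events, $\widehat{\mathbb E}u^2\ge\pi\rho/2>32B^2\bar u$. Since $\widehat{\mathbb E}u\le1$, condition (C) holds.

**Step 2: the eigenvector equation.** By Appendix A.1, we can rescale $v$ so that $\langle\cdot,v\rangle\in[1,4B]$ on $\mathcal C$. Put $a_j=\langle\psi(\tilde x_j),v\rangle$ and $c=\langle\bar\nabla,v\rangle\le4B\bar u$. The $k$-th row of the eigenvector equation shows that $\nu$ is a positive multiple of
$$\frac1m\sum_j(u_ja_j-c)\Big(u_j\phi_j-\frac1n\sum_iu(x_i)\phi(x_i)\Big).$$

Expand the product. The three terms other than $\frac1m\sum_ju_j^2a_j\phi_j$ each have norm at most $4B^{3/2}\bar u$. In that remaining sum, the indices outside $O$ contribute norm at most $400B^{3/2}\bar R$.

The indices in $O$ contribute $Z\mu_Q+y$, where $Z=\frac1m\sum_{j\in O}u_j^2a_j\ge S$. Cauchy–Schwarz with weights $u_j^2a_j/m$, applied in each unit direction, gives $\|y\|^2\le4BZ\|H\|$. Dividing by $Z$, we obtain
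$$\|\eta\|\le\frac{412B^{3/2}\bar R}{S}+\sqrt{\frac{4B\|H\|}S}\le\mathcal E.\qquad∎$$

## Appendix C: A Counterexample to the Earlier Outlier-Error Bound

Theorems 1 and 2 of Du et al. assert that the fraction of missed wild outliers tends to zero as the sample sizes grow, provided that their $(\gamma,\zeta)$-discrepancy condition holds with
$$\zeta\ge2.011\sqrt{8\beta_1R^*_{\rm in}}+1.011\sqrt\pi.\tag{5}$$
Here $\beta_1$ is the smoothness constant of the loss and $R^*_{\rm in}$ is the optimal ID risk.

Take inputs $(s,b)\in[-1000,1000]\times\{0,1\}$, labels $y=\pm1$, and loss $\log(1+e^{-yws})$ with $|w|\le0.02$. Inliers are $(1000y,0)$ with $y$ uniform. Outliers are uniform on $\{(50,1),(1000,1)\}$, and $\pi=1/2$. Then $\beta_1=250000$ and $R^*_{\rm in}\le e^{-20}$, so the right side of (5) is below $0.85$.

Set $\gamma=\log(1+e^{-10})$. The parameters with risk at most $\gamma$ form the interval $[0.01,0.02]$. On this interval, the gradient discrepancy is
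$$\frac14\Big(\frac{50}{1+e^{50w}}-\frac{1000}{1+e^{1000w}}\Big)>3.$$
So their hypotheses hold with $\zeta=3$.

However, at the empirical minimizer $w=0.02$, the outlier $(1000,1)$ has gradient exactly $\bar\nabla$ and score zero. Asymptotically, at least half of the outliers are missed at every positive threshold.

The gap is in Step 4 of their proof of Theorem 1. A lower bound on the mean of $\tau$ is used there as a lower bound on the mean of $\tau/M'$, where $M'$ bounds the scores. The example does not contradict their bounds on the inlier error or on the mean scores.
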